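\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rad}{rad}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\bf HONEST INFERENCE AND MODEL VALIDATION\\ FOR QUANTILE REGRESSION\\ WITH LONGITUDINAL DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference in quantile regression with individual effects relies on a parametric form, or on smoothness conditions, to control the incidental parameter bias. We determine how far the data can replace these assumptions. For $N$ subjects with $T$ serially independent observations and bounded covariates, we construct confidence sets for the slopes that are valid in finite samples whatever the error distribution. Let $T\ge3$ and $N\to\infty$, and suppose that the data come from a smooth two-level model with independent, identically distributed covariates and regularly decaying characteristic functions. Normal or logistic quantile functions plus polynomials are examples. Then the smallest radius that such a set can have is
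\[
(NT)^{-1/2}+N^{-1/4}T^{-3/4},
\]
up to an arbitrarily small power of $NT$. This is also the smallest tolerance at which a goodness-of-fit test can validate a parametric model for the slopes. In long panels we allow quantile-specific effects. At a single quantile, the radius is then of order $(NT)^{-1/2}$ if the densities are Lipschitz, standard rank and positivity conditions hold, and $N\log^9(NT)=O(T)$. That order is unattainable if $N\ge T^{1+c}$ with $c>0$, even when the normal random-intercept model is true.
\end{abstract}

\noindent{\it Keywords:} Longitudinal quantile regression, incidental parameters, adaptive confidence sets, goodness of fit, deconvolution.

\section{INTRODUCTION}

Quantile regression is often applied to repeated measurements by giving each subject its own intercept (Koenker, 2004). These intercepts cannot be differenced away, and estimating them from $T$ observations biases the slopes. The size of the bias depends on the fine shape of the error distribution, so the available methods begin by restricting that shape.

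In long panels, the restriction is smoothness. Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) obtained centered normal limits, the latter when $N$ is smaller than $T$ by a logarithmic factor. Galvao and Kato (2016) and Arellano, Higgins and Weidner (2026) studied fixed-effects estimators and their bias in large panels. Under further regularity conditions, the jackknife of Chiang and Wu (2026) reaches $N=o(T^3)$. In short panels, an additive effect can be removed by deconvolution (Kotlarski, 1967; Canay, 2011). Rates of convergence then rest on assumed bounds for characteristic functions (Li and Vuong, 1998; Comte and Kappus, 2015; Al-Ghattas et al., 2025).

Frumento, Bottai and Fern\'andez-Val (2020) took a parametric route. They wrote the coefficient functions as linear combinations of known functions of the quantile order, and derived the limit distribution of their level-1 estimator for $N=O(T)$. Since the basis is chosen by the analyst, they recommended screening it with a goodness-of-fit test. This raises a question about all of these approaches. If the assumed shape is checked against the data as thoroughly as possible, how wrong can the slopes still be?

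We answer this question by studying confidence sets that are \emph{honest}, in the sense that their coverage requires no restriction on the error distribution. We ask how small such a set can be when a smooth model happens to be true. For serially independent data with bounded covariates, and under the conditions on the true model in Section \ref{sec:inf}, the answer for every $T\ge3$ is
\begin{equation}\label{rate}
\rho_{NT}=(NT)^{-1/2}+N^{-1/4}T^{-3/4},
\end{equation}
up to an arbitrarily small power of $NT$. The two terms are equal at $N=T$. Below that line, the usual precision is available without trusting any smoothness condition. Above it, the usual precision necessarily relies on an assumption that the sample cannot confirm. With only three periods, the data can still certify a parametric model for the slopes to within about $N^{-1/4}$, against all alternative coefficient functions. For fixed $T$, no polynomial rate is possible for the quantiles of the individual effects.

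Several earlier ideas are used. Finite-sample inference for quantile regression with a fixed number of parameters was developed by Chernozhukov, Hansen and Jansson (2009). Kato, Sasaki and Ura (2021) inverted moment restrictions to obtain deconvolution bands that do not require identification. Bounding an unknown bias by an estimated quadratic functional goes back to work on honest confidence balls (Li, 1989; Robins and van der Vaart, 2006); see also Liu, Mukherjee and Robins (2020). In ordinary nonparametric problems this device does not help at a point, where honest intervals cannot adapt to smoothness (Low, 1997; Armstrong and Koles\'ar, 2018). It helps here because pairs of observations on one subject reveal the size of a local irregularity even when its position is lost. Our bias correction uses unbiased estimation of polynomials (Halmos, 1946), and is related to the higher-order orthogonalization of Bonhomme, Jochmans and Weidner (2024). The short-panel proof uses the bispectral phase recursion of Lohmann, Weigelt and Wirnitzer (1983). The lower bound is akin to the moment expansions of Bandeira, Niles-Weed and Rigollet (2020). To our knowledge, the rate \eqref{rate} and the sets that attain it are new.

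Section \ref{sec:model} gives the models, and Section \ref{sec:sets} the confidence sets. Section \ref{sec:inf} states upper and lower bounds for their radius. Section \ref{sec:gof} combines these bounds and applies them to goodness of fit. The proofs are in Appendices A to D.

\section{THE MODEL}\label{sec:model}

\subsection{Two specifications of the individual effects}

We observe $(x_{it},Y_{it})$ for $i=1,\ldots,N$ and $t=1,\ldots,T$. The covariates lie in a set $\X$ that is a product of $d\ge1$ factors, each equal to $[0,1]$ or $\{0,1\}$. We write $\nu$ for the uniform distribution on $\X$, $\bar x=(1,x^\top)^\top$, $|\cdot|$ for the maximum norm, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise. The quantile orders of interest form a set $J\subset(0,1)$, which is a point or a compact interval.

\medskip\noindent\textbf{Model A (two-level model).} The response is
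\begin{equation}\label{modelA}
Y_{it}=\alpha_i+Q_{x_{it}}(U_{it}),\qquad Q_x(u)=\beta_0(u)+x^\top\beta(u).
\end{equation}
The $U_{it}$ are independent $U(0,1)$ variables, independent of all the covariates, and $Q_x$ is nondecreasing for each $x\in\X$. The effects $\alpha_i$ and the functions $\beta_0,\beta$ are otherwise arbitrary.

\medskip\noindent\textbf{Model B (quantile-specific effects).} Subjects are independent, and the observations on subject $i$ are independent draws from a law $P_i$. For each $u\in J$ there are numbers $\alpha_i(u)$ such that, almost surely,
\begin{equation}\label{modelB}
P_i\{Y<\alpha_i(u)+x^\top\beta(u)\mid x\}\le u\le P_i\{Y\le\alpha_i(u)+x^\top\beta(u)\mid x\}.
\end{equation}

Model A is that of Frumento et al.\ (2020) with its parametric restrictions removed. Model B is the usual long-panel model. It lets the distributions of both the covariates and the errors vary freely across subjects. Neither model requires densities or moments.

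\subsection{Honest confidence sets}

Fix $\gamma\in(0,1/2)$. A family of data-dependent sets $\CC(u)\subset\R^d$ is \emph{honest} in a model if
\[
P\{\beta(u)\in\CC(u)\text{ for all }u\in J\}\ge1-\gamma
\]
for every distribution in that model, at the given $N$ and $T$. Its precision is measured by
\[
\rad(\CC)=\sup_{u\in J}\ \sup_{b\in\CC(u)}|b-\beta(u)|.
\]
The supremum of an empty set is zero, and outer probability is used where necessary. The regularity conditions below are used only to evaluate the radius.

The second term of \eqref{rate} has a simple interpretation. An effect can be located to within about $T^{-1/2}$, and a window of that width holds about $T^{1/2}$ observations of the subject. An oscillation of height $\epsilon$ in the quantile function inside the window displaces about $T\epsilon$ of them. Its signal-to-noise ratio is therefore $\epsilon T^{3/4}$. Averaging over subjects erases the oscillation, because their windows are not aligned. Averaging squares preserves it, and detects it when $N^{1/2}(\epsilon T^{3/4})^2$ is large.

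\section{THE CONFIDENCE SETS}\label{sec:sets}

\subsection{Long panels}\label{sec:long}

Fix an integer $r\ge2$, which is the order of the bias correction. Define
\[
\ell=\log(3NT),\quad \eta=(NT)^{-1/2},\quad \eta'=(d+1)\eta,\quad w=C_0\sqrt{\ell/T},\quad \mu=T^{-1/5}.
\]
Let $q=1$ if $J$ is a point, and $q=\ell$ otherwise. The constants $C_0,C_1,C_2$ are sufficiently large and depend only on $(d,r,\gamma,J)$. If $T<C_2\ell^6$, we put $\CC_r(u)=\R^d$.

We first define a polynomial that evaluates $d$ functions at an approximate root of another. Let $y$ list the values of a function from $[-1,1]$ to $\R\times\R^d$ at $r$ equally spaced nodes, which include $\pm1$. Let $(p^F,p^G)$ be its interpolating polynomial of degree less than $r$, and set
\[
v_0=0,\qquad v_{k+1}=v_k-p^F(v_k),\qquad \Gamma(y)=p^G(v_{3r}).
\]
Then $\Gamma$ is a polynomial in $y$, of a degree $D$ that depends only on $r$. In each of its monomials, replace the $k$th factor by the same coordinate of a new argument $y^k$. This gives a function $\bar\Gamma(y^1,\ldots,y^D)$ that is affine in each argument and satisfies $\bar\Gamma(y,\ldots,y)=\Gamma(y)$.

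Split the periods into $D+3$ blocks of size $\lfloor T/(D+3)\rfloor$. We test each pair $(\tau,b)$, where $\tau$ lies in a smallest $\eta$-net of $J$ and $b\in\eta\mathbb Z^d$. Put $R_{it}=Y_{it}-x_{it}^\top b$ and
\[
H_i(a)=\E\big[\bar x_{it}(1\{R_{it}\le a\}-\tau)\big]=\big(F_i(a)-\tau,\ G_i(a)\big).
\]
Hats on these functions denote sample versions from the first block.

\begin{itemize}
\item \textit{Step 1: a crude test.} Let $a_i^\pm=\inf\{a:\hat F_i(a)\ge\tau\pm w\}$. Discard the pair unless
\[
\hat G_i(a_i^--2\eta')\le w\quad\text{and}\quad \hat G_i(a_i^++2\eta')\ge-w\qquad\text{for all }i.
\]
A pair with $|b|>NT$ that passes this test is kept without further checks.

\item \textit{Step 2: windows.} Write $[a_i^-,a_i^+]=[c_i-h_i,c_i+h_i]$ and
\[
\sH_i(v)=(\sF_i(v),\sG_i(v))=H_i(c_i+h_iv)/w.
\]
Let $I$ be the set of subjects with $h_i\ge8\eta'$ and $\sup_{|v|\le2}|\hat\sF_i(v)-v|\le\mu$.

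\item \textit{Step 3: a corrected score.} Use each of the next $D$ blocks to compute the sample version of $\sH_i$ at the $r$ nodes, and clip its coordinates to $[-7,7]$. Call the results $y_i^1,\ldots,y_i^D$, and set
\[
Z_i=w\,\bar\Gamma(y_i^1,\ldots,y_i^D),\qquad Z=\frac1N\sum_{i\in I}Z_i.
\]

\item \textit{Step 4: a measure of roughness.} The grid of level $j$ consists of $(r-1)2^j+1$ equally spaced points from $a_i^-$ to $a_i^+$. Let $m_i$ stack all consecutive $r$th differences of $H_i$ on the grids of levels $1\le j\le j_1=\lceil\log_2(1/\eta)\rceil$. Let $m_i'$ and $m_i''$ be its sample versions from the last two blocks, and set
\[
\hat S=\frac1N\sum_{i\in I}\langle m_i',m_i''\rangle,\qquad \hat S_+=\max(\hat S,0).
\]

\item \textit{Step 5: the decision.} Keep the pair if
\begin{equation}\label{rule}
|Z|\le C_1\Big\{\sqrt q\,\eta+(\ell\hat S_+)^{1/2}+\ell^{9/4}N^{-1/4}T^{-3/4}+T^{-r/2}+\frac{\eta}{N}\sum_{i\in I}\frac{w}{h_i}\Big\}.
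\end{equation}
\end{itemize}
The set $\CC_r(u)$ consists of the vectors within $\eta$ of some $b$ such that $(\tau,b)$ is kept and $|\tau-u|\le\eta$. The term $(\ell\hat S_+)^{1/2}$ takes the place of a smoothness assumption. It widens the set when the data show roughness that could bias $Z$.

\subsection{Short panels}\label{sec:short}

The second construction applies to Model A and uses three periods. Put $X_i=(x_{i1},x_{i2},x_{i3})$ and $W_i=(X_i,Y_{i1}-Y_{i3},Y_{i2}-Y_{i3})$. For a family $Q=(Q_x)$ as in \eqref{modelA}, let $P_Q$ be the law that $W_i$ would have if $X_i\sim\nu^3$. Let $\mathcal A_0$ and $\mathcal A$ be the classes of intersections of at most $6d+4$ open or closed half-spaces, in $\R^{3d}$ and $\R^{3d+2}$ respectively.

Choose weights $\pi\in\R^N$, depending only on the covariates, to minimize
\begin{equation}\label{weights}
\sup_{A\in\mathcal A_0}\Big|\sum_i\pi_i1\{X_i\in A\}-\nu^3(A)\Big|+C_3\|\pi\|.
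\end{equation}
Here $C_3$ is sufficiently large and depends only on $(d,\gamma)$. Denote the minimum by $\hat\delta$. The set $\CC_*(u)$ collects the slopes $\tilde\beta(u)$ of all families $\tilde Q$ in Model A such that
\begin{equation}\label{fit}
\sup_{A\in\mathcal A}\Big|\sum_i\pi_i1\{W_i\in A\}-P_{\tilde Q}(A)\Big|\le\hat\delta .
\end{equation}

\section{INFERENCE}\label{sec:inf}

\subsection{Coverage and radius}

Throughout, $L$ is a finite constant that the procedures do not need to know.

\begin{assumption}[Long panels]\label{as:long}
Model B holds with $\sup_J|\beta|\le L$. For every $i$: (i) the smallest eigenvalue of $\E\bar x_{it}\bar x_{it}^\top$ is at least $1/L$; (ii) $Y_{it}$ has a conditional density $f_i(y\mid x)\le L$; (iii) for $u\in J$ and $|y-\alpha_i(u)-x^\top\beta(u)|\le1/L$, this density is at least $1/L$ and has $r-1$ derivatives in $y$ bounded by $L$. The last derivative may be a weak one.
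\end{assumption}

\begin{theorem}\label{th:long}
(i) The set $\CC_r$ is honest in Model B, for all $N$ and $T$. (ii) If Assumption \ref{as:long} holds and $\ell^6=o(T)$, then
\[
\rad(\CC_r)=O_P\Big(\sqrt q\,(NT)^{-1/2}+\ell^{9/4}N^{-1/4}T^{-3/4}+\ell^{(r+1)/2}T^{-r/2}\Big).
\]
In particular, $\rad(\CC_r)=O_P\{(NT)^{-1/2}\}$ if, in addition, $J$ is a point and $N\ell^9=O(T)$.
\end{theorem}

With $r=2$, Assumption \ref{as:long} asks for a locally Lipschitz density. Up to logarithms, the last statement covers the same range of $(N,T)$ as the theory of the uncorrected fixed-effects estimator. Here, however, coverage survives if the assumption fails.

For short panels, let $f_x$ be the density of $Q_x(U)$, and define
\[
\phi_x(s)=\int_0^1e^{\ii sQ_x(u)}\,du,\qquad M(s)=\sup_{x\in\X}|\phi_x(s)|.
\]

\begin{assumption}[Short panels]\label{as:short}
Model A holds with a fixed $Q$. (i) The $X_i$ are independent, and the law of each is at least $\nu^3/L$. (ii) For every $j$, $\int_0^1(|\beta_0|+|\beta|)^j\,du<\infty$ and $M(s)=O(s^{-j})$ as $s\to\infty$. (iii) $f_x(y)\ge1/L$ whenever $x\in\X$, $u\in J$ and $|y-Q_x(u)|\le1/L$. (iv) For all $h,\kappa>0$ there is $c>0$ such that
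\[
\max_{s\le t\le s+h}M(t)\ge c\,\Big\{\sup_{t\ge s}M(t)\Big\}^{1+\kappa}\qquad\text{for all }s\ge0.
\]
\end{assumption}

\begin{theorem}\label{th:short}
Let $T\ge3$. (i) The set $\CC_*$ is honest in Model A, conditionally on any covariate values. (ii) Under Assumption \ref{as:short}, $\rad(\CC_*)=O_P(N^{-1/4+\kappa})$ for every $\kappa>0$.
\end{theorem}

Assumption \ref{as:short}(iv) is what we mean by regular decay. It allows zeros, but prevents $M$ from dying out on an interval and then recovering. It concerns only the true $Q$. The competing families in \eqref{fit} may be discrete or heavy-tailed, and their characteristic functions may have gaps.

\subsection{A lower bound}

\begin{assumption}[Smooth random effects]\label{as:low}
Model A holds with a fixed $Q$. (i) The $x_{it}$ are independent draws from a fixed law. The $\alpha_i$ are independent draws from a fixed density $g$, independent of the covariates and of the $U_{it}$. (ii) $\beta_0$ and $\beta$ are infinitely differentiable on $(0,1)$, and $Q_x'>0$. (iii) $g$ and all $f_x$ are positive and infinitely differentiable on $\R$, and for every $j$,
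\[
\int (g^{(j)})^2/g+\sup_{x\in\X}\int (f_x^{(j)})^2/f_x<\infty .
\]
\end{assumption}

Let $\mathcal P$ be the class of all distributions in Model A that satisfy the independence conditions of Assumption \ref{as:low}(i), with arbitrary $Q$ and arbitrary common laws for the covariates and for the effects. Given the effects, each member of $\mathcal P$ also belongs to Model B. Both of our sets are therefore honest in $\mathcal P$.

\begin{theorem}\label{th:low}
Let $P$ satisfy Assumption \ref{as:low}. Fix $\tau\in J$ and $\kappa\in(0,1/8)$, and let $N\to\infty$ with any sequence $T=T_N$.

(i) There are $\tilde P_N\in\mathcal P$ that differ from $P$ only in the first slope function, such that
\[
|\tilde\beta(\tau)-\beta(\tau)|=\rho_{NT}(NT)^{-\kappa}
\]
and the total variation distance between the two laws of the sample tends to zero. Hence every $\CC$ that is honest in $\mathcal P$ satisfies
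\[
\liminf P\{\rad(\CC)\ge\rho_{NT}(NT)^{-\kappa}\}\ge1-\gamma.
\]

(ii) There are also $\tilde P_N\in\mathcal P$, at total variation distance tending to zero, that differ from $P$ only in $g$ and move its $\tau$-quantile by at least $cT^{-1/2}(NT)^{-\kappa}$, for some $c>0$.
\end{theorem}

By part (i), a radius of order $(NT)^{-1/2}$ is impossible when $N\ge T^{1+c}$. In that range, for small $\kappa$, the perturbation used in the proof tends to zero together with its first two derivatives. The conclusion thus persists if coverage is required only for Lipschitz densities. For fixed $T$, the same is true of any fixed number of derivatives. Part (ii) is the familiar difficulty of deconvolution with smooth errors (Fan, 1991). It is included to show how differently the two levels behave.

\subsection{Parametric examples}

Let $\zeta$ denote the standard normal quantile function.

\begin{proposition}\label{pr:ex}
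Suppose that $Q$ has one of the two forms
\[
Q_x(u)=p_x(u)+\sigma_x\zeta(u)\qquad\text{or}\qquad Q_x(u)=p_x(u)+\sigma_x\log u-\bar\sigma_x\log(1-u),
\]
where $p_x$ is a polynomial and all coefficients are affine in $x$. Suppose that $\sigma_x,\bar\sigma_x>0$ and $Q_x'>0$ on $(0,1)$, for all $x\in\X$. Then $Q$ satisfies Assumption \ref{as:short}(ii)--(iv) and the conditions on $Q$ and $f_x$ in Assumption \ref{as:low}. A density $g$ whose quantile function has either form satisfies the conditions on $g$.
\end{proposition}

This covers the normal random-intercept model and the more flexible model in Sections 3.1 and 3.2 of Frumento et al.\ (2020), whenever the stated positivity conditions hold. It also covers asymmetric logistic intercepts with polynomial slopes of any degree.

\section{GOODNESS OF FIT AND MODEL VALIDATION}\label{sec:gof}

Let $J$ be a nondegenerate interval. Consider the parametric model $\beta(u)=\theta\mathbf b(u)$, where $\mathbf b$ is a finite vector of known continuous functions and $\theta$ is an unrestricted matrix. A \emph{validation test with tolerance $\epsilon$} is a test that passes this model with probability at most $\gamma$ under every member of $\mathcal P$ with
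\[
\inf_\theta\sup_{u\in J}|\beta(u)-\theta\mathbf b(u)|>\epsilon .
\]
Passing such a test is evidence that the model is accurate to within $\epsilon$. Any honest set provides one: pass the model if, for some $\theta$, every point of $\CC(u)$ is within $\epsilon$ of $\theta\mathbf b(u)$ for all $u\in J$.

\begin{theorem}\label{th:main}
Let $P$ satisfy Assumptions \ref{as:short} and \ref{as:low}. Fix $\kappa\in(0,1/8)$, and let $N\to\infty$ with any sequence $T=T_N\ge3$.

(i) Whether $J$ is a point or an interval, some set that is honest in $\mathcal P$ has radius $o_P\{\rho_{NT}(NT)^{\kappa}\}$. None has radius $O_P\{\rho_{NT}(NT)^{-\kappa}\}$.

(ii) Let $J$ be a nondegenerate interval, and let the slopes of $P$ follow the parametric model. Some validation test with tolerance $\rho_{NT}(NT)^{\kappa}$ passes the model with $P$-probability tending to one. Every validation test with tolerance $\rho_{NT}(NT)^{-\kappa}$ passes it with $P$-probability at most $\gamma+o(1)$.

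The procedures in the positive statements do not depend on $P$.
\end{theorem}

Viewed as an ordinary goodness-of-fit test, the procedure in (ii) has vanishing rejection probability at each such $P$. Its power is at least $1-\gamma$, in finite samples, against all alternatives in $\mathcal P$ beyond the tolerance. The negative statement applies to every test, including the Kolmogorov--Smirnov test of Frumento et al.\ (2020). Thus, when $T$ is fixed, a test can miss an error of nearly $N^{-1/4}$ in a slope, which is much larger than a parametric standard error.

\section{CONCLUSIONS}

For smooth two-level models with regular decay, \eqref{rate} is the precision that the data can support without trusting a description of the error distribution. It agrees with the usual precision when $N\le T$. It is still polynomial in $N$ with three periods, whereas the precision for the quantiles of the effects is not.

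The results have several limits. The upper and lower bounds agree up to arbitrarily small powers of $NT$, not up to constants. We have not treated $T=2$, serial dependence, or the radius in short panels when the true densities have jumps. Finally, the procedures were designed to establish rates. Their constants are conservative, and we do not provide an efficient algorithm for $\CC_*$.

\section*{Appendix A - Proof of Theorem \ref{th:long}}

In all appendices, $c$ and $C$ are positive constants that may change from line to line. Besides the inequalities of Hoeffding and McDiarmid, we use three standard bounds.
\begin{itemize}
\item[(T1)] For $n$ independent draws from $P$ and a VC class of sets, with probability at least $1-e^{-t}$ all sets in the class satisfy
\[
|\hat P(A)-P(A)|\le C\sqrt{\min\{\hat P(A),P(A)\}\,\lambda}+C\lambda,\qquad \lambda=\{t+\log(2n)\}/n
\]
(Boucheron, Bousquet and Lugosi, 2005, Section 5).
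\item[(T2)] For $n$ independent copies of a Hilbert-space vector with $\|V\|\le B$ and $\E\|V\|^2\le\sigma^2$, the sample mean is within $C(\sigma\sqrt{t/n}+Bt/n)$ of $\E V$ with probability at least $1-2e^{-t}$ (Pinelis, 1994).
\item[(T3)] For independent $(\xi_i,W_i)$ with $|\xi_i|\le k_i$ and a VC class of sets,
\[
\E\sup_A\Big|\sum_i\{\xi_i1_A(W_i)-\E\,\xi_i1_A(W_i)\}\Big|\le C\Big(\sum_ik_i^2\Big)^{1/2}.
\]
This is symmetrization followed by the entropy bound (van der Vaart and Wellner, 1996, Part 2).
\end{itemize}
The constants in Parts 1 to 3 below do not depend on the laws $P_i$. We assume $T\ge C_2\ell^6$, so that $w$ and $\mu$ are as small as needed.

\paragraph{Part 1: The corrected score.}
Apply (T1) to the first block of each subject and to intersections of two half-spaces in $(x,y)$. With probability at least $1-\gamma/(3NT)$, its bound holds for all subjects with $\lambda\le C\ell/T$. We condition on the first blocks and work on this event. Since $x_j1\{R\le a\}=\int_0^11\{x_j>s,R\le a\}\,ds$, a large $C_0$ gives
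\begin{equation}\label{A1}
|\hat H_i(a)-H_i(a)|\le w/10\quad\text{for all }i,a,b,\tau,\qquad \eta\le w/10.
\end{equation}
Every coordinate of $H_i$ is nondecreasing, and the increments of $G_i$ are bounded by those of $F_i$.

Fix a pair that passes Step 1, and let $i\in I$. On $[-2,2]$,
\begin{equation}\label{A2}
|\sF_i(v)-v|\le0.1+\mu,\qquad \sF_i(v)=\sF_i(0)+v+O(\mu),\qquad|\sH_i(v)|\le6.
\end{equation}
The first bound follows from \eqref{A1} and the definition of $I$. The second follows from (T1) for slabs of empirical mass $O(w)$, because
\begin{equation}\label{A3}
\{(w\ell/T)^{1/2}+\ell/T\}/w\le C(\ell/T)^{1/4}\le C\mu .
\end{equation}
For the third, Step 1 gives $\sG_i(-2)\le1.1$ and $\sG_i(2)\ge-1.1$, while $\sF_i(2)-\sF_i(-2)\le4.3$.

Let $y_i$ list the values of $\sH_i$ at the nodes, and let $p_i=(p_i^F,p_i^G)$ interpolate them. By \eqref{A2}, on $[-1,1]$ the polynomial $p_i$ is $C$-Lipschitz, $(p_i^F)'=1+O(\mu)$, and $|v-p_i^F(v)|\le1/4$. So $v\mapsto v-p_i^F(v)$ is a contraction with factor $C\mu$. Its fixed point $v_i^\circ$ is the unique root of $p_i^F$ in $[-1,1]$, and
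\[
|\Gamma(y_i)-p_i^G(v_i^\circ)|\le C\mu^{3r}\le CT^{-r/2}.
\]
Before clipping, a coordinate of $y_i^k$ deviates from that of $y_i$ by more than $t$ with probability at most $2\exp(-cC_0^2\ell t^2)$. Since $|y_i|\le6$, clipping changes its mean by at most $\eta$. The blocks are independent and $\bar\Gamma$ is affine in each argument, so
\begin{equation}\label{A4}
|\E Z_i-w\,p_i^G(v_i^\circ)|\le C(\eta+T^{-r/2}).
\end{equation}
Changing one observation changes one $y_i^k$ by at most $C/(Tw)$, and hence $Z$ by at most $C/(NT)$. McDiarmid's inequality gives
\begin{equation}\label{A5}
P(|Z-\E Z|>t\eta)\le Ce^{-ct^2}.
\end{equation}

\paragraph{Part 2: The measure of roughness.}
Put $\Delta_i=w\sup_{|v|\le1}|\sH_i(v)-p_i(v)|$. We claim that
\begin{equation}\label{A6}
\Delta_i\le C\sqrt\ell\,\|m_i\|+C\eta .
\end{equation}
At level $j$, divide the window into $2^j$ equal cells, each containing $r$ grid points. Let $\Pi_j$ interpolate $H_i$ on each cell by a polynomial of degree less than $r$. Thus $\Pi_0$ is $wp_i$ on the original scale.

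A cell of level $j$ contains $2r-1$ points of level $j+1$. The function $H_i-\Pi_j$ vanishes at $r$ of them, and has the same $r$th differences on them as $H_i$. A vector of length $2r-1$ with these zeros and with vanishing $r$th differences is zero, since it is a polynomial of degree less than $r$ with $r$ roots. By equivalence of norms, $|\Pi_{j+1}-\Pi_j|$ is at most $C$ times the largest absolute $r$th difference of level $j+1$.

Summing over levels and using the Cauchy--Schwarz inequality gives $|H_i-\Pi_0|\le C\sqrt\ell\|m_i\|$ on the finest grid. Between its points, $H_i$ is monotone and $\Pi_0$ varies by at most $Cw2^{-j_1}\le C\eta$. This proves \eqref{A6}.

Next let $S=N^{-1}\sum_{i\in I}\|m_i\|^2$. An observation contributes to at most $r$ differences at each level, and only if its residual lies in the window. Hence $m_i'$ and $m_i''$ are averages of vectors with mean $m_i$, norm at most $C\sqrt\ell$, and second moment at most $C\ell w$. By (T2), for any fixed $K$, both are within $\Lambda=C\ell\sqrt{w/T}$ of $m_i$, except with probability $e^{-K\ell}$.

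The centered variable $\langle m_i',m_i''\rangle-\|m_i\|^2$ is then bounded by $2\Lambda\|m_i\|+\Lambda^2$. It is always bounded by $C\ell$, so truncation at the first bound changes its mean by at most $C\ell e^{-K\ell}$. There are at most $e^{C\ell}$ pairs with $|b|\le NT$. Take $K$ large and apply Hoeffding's inequality across subjects. With probability at least $1-\gamma/(3NT)$, all such pairs that pass Step 1 satisfy
\[
|\hat S-S|\le C\sqrt{\ell/N}\,(\Lambda\sqrt S+\Lambda^2)\le S/2+C\ell\Lambda^2N^{-1/2}.
\]
Writing $\xi=\ell^{9/4}N^{-1/4}T^{-3/4}$, we obtain
\begin{equation}\label{A7}
(\ell S)^{1/2}\le(2\ell\hat S_+)^{1/2}+C\xi,\qquad(\ell\hat S_+)^{1/2}\le(2\ell S)^{1/2}+C\xi .
\end{equation}

\paragraph{Part 3: Coverage.}
Suppose that $|u-\tau|\le\eta$ and $|\beta(u)-b|\le\eta$ for some $u\in J$, and write $\alpha=\alpha_i(u)$. Since the coordinates of $\bar x$ lie in $[0,1]$, \eqref{modelB} gives
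\begin{equation}\label{A8}
H_i(\alpha-\eta')\le\eta,\qquad H_i(\alpha+\eta')\ge-\eta .
\end{equation}
The first coordinate and \eqref{A1} imply $a_i^-\le\alpha+\eta'$ and $a_i^+\ge\alpha-\eta'$. The other coordinates, monotonicity and \eqref{A1} then show that the pair passes Step 1.

For $i\in I$, put $v_i^*=(\alpha-c_i)/h_i$ and $e_i=\eta'/h_i\le1/8$. By \eqref{A2} and \eqref{A8}, $|v_i^*|\le3/8$. Apply \eqref{A8} at $v_i^*\pm e_i$ and use the Lipschitz bound for $p_i$ to get
\[
w|p_i(v_i^*)|\le\eta+\Delta_i+Cwe_i.
\]
Its first coordinate bounds $w|v_i^*-v_i^\circ|$ by twice the right side. Therefore
\[
w|p_i^G(v_i^\circ)|\le C(\eta+\Delta_i+\eta w/h_i).
\]
Combining this with \eqref{A4}, \eqref{A6} and the Cauchy--Schwarz inequality,
\[
|\E Z|\le C\Big\{\eta+T^{-r/2}+(\ell S)^{1/2}+\frac\eta N\sum_{i\in I}\frac w{h_i}\Big\}.
\]
If $J$ is a point, apply \eqref{A5} to one such pair with a large constant $t$. Otherwise apply it to all such pairs with $|b|\le NT$, taking $t=C\sqrt\ell$. In both cases the failure probability is at most $\gamma/3$. Together with \eqref{A7}, this gives \eqref{rule} for large $C_1$. The three failure probabilities sum to at most $\gamma$, which proves (i).

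\paragraph{Part 4: Radius.}
Now let Assumption \ref{as:long} hold, let constants depend on $L$, and let $T/\ell^6$ be large. With $\vartheta=(a-\alpha_i(\tau),b-\beta(\tau))$,
\begin{equation}\label{A9}
\vartheta^\top H_i(a)\ge L^{-1}\E\big[|\bar x^\top\vartheta|\min(|\bar x^\top\vartheta|,L^{-1})\big]\ge c\min(|\vartheta|^2,|\vartheta|).
\end{equation}
Consider a pair that passes Step 1. Since $F_i$ is continuous, \eqref{A1} gives $|F_i(a_i^\pm)-\tau\mp w|\le w/10$. Step 1 and the density bound then give $|H_i(a_i^\pm)|\le Cw$. By \eqref{A9},
\[
|b-\beta(\tau)|+|a_i^\pm-\alpha_i(\tau)|\le Cw.
\]
So $|b|\le NT$, the doubled windows lie where the densities are smooth and positive, and $cw\le h_i\le Cw$.

On $[-2,2]$, $\sF_i$ is affine up to $O(w)$. By (T1) and \eqref{A3}, $\hat\sF_i$ is affine up to $O\{(\ell/T)^{1/4}\}=o(\mu)$. The jumps of $\hat F_i$ are $O(\ell/T)$ by (T1), so $\hat\sF_i(\pm1)=\pm1+o(\mu)$. Also $h_i/\eta\to\infty$. Hence $I$ contains every subject.

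The differences of level $j$ are $O\{(w2^{-j})^r\}$, so $\|m_i\|\le Cw^r$. The usual interpolation bound gives $\Delta_i\le Cw^r$. By \eqref{A7}, the right side of \eqref{rule} is at most $C\bar\rho$, where $\bar\rho$ is the rate in part (ii).

Let $a_i^*$ solve $F_i(a_i^*)=\tau$. At $c_i+h_iv_i^\circ$, $F_i$ is within $\Delta_i$ of $\tau$, so $G_i$ is within $\Delta_i$ of $G_i(a_i^*)$. Thus \eqref{A4} gives $|\E Z_i-G_i(a_i^*)|\le C(w^r+\eta)$. By \eqref{A9}, $\{b-\beta(\tau)\}^\top G_i(a_i^*)\ge c|b-\beta(\tau)|^2$ for all $i$. It follows that
\[
|\E Z|\ge c|b-\beta(\tau)|-C\bar\rho .
\]
By \eqref{A5}, for large $K$ a pair with $|b-\beta(\tau)|\ge K\bar\rho$ has $|Z|\le C\bar\rho$ with probability at most $C\exp\{-c|b-\beta(\tau)|^2/\eta^2\}$. Summing over the lattice gives at most $Ce^{-cK^2q}$ for each $\tau$. There is one value of $\tau$ if $J$ is a point, and $O(1/\eta)$ values otherwise, so the total is small for large $K$. Finally, Assumption \ref{as:long}(i) and (iii) give $|\beta(u)-\beta(\tau)|\le C\eta$ when $|u-\tau|\le\eta$. This proves (ii).\ \rule{0.5em}{0.5em}

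\section*{Appendix B - Proof of Theorem \ref{th:short}}

The main step is a stability bound in which only one of the two families is regular.

\begin{lemma}\label{le:stab}
Let $Q$ satisfy Assumption \ref{as:short}(ii)--(iv), and let $\kappa>0$. For all sufficiently small $\delta$, every $\tilde Q$ in Model A with $\sup_{A\in\mathcal A}|P_{\tilde Q}(A)-P_Q(A)|\le\delta$ satisfies
\[
\sup_{u\in J}|\tilde\beta(u)-\beta(u)|\le\delta^{1/2-\kappa}.
\]
\end{lemma}

\begin{proof}
Write $A\lessapprox B$ if $A\le C\delta^{-k\kappa}B$, where $k$ depends only on $d$, and $C$ does not depend on $\delta$ or $\tilde Q$. Since $\kappa\in(0,1/8)$ may be taken arbitrarily small, it suffices to prove a bound $\lessapprox\delta^{1/2}$. Put $\Omega=\delta^{-\kappa}$.

An index $\iota=(B,b)$ consists of a box $B$ and a vector with $|b|\le\sup_J|\beta|$. For independent $x\sim\nu$ and $U\sim U(0,1)$, let $\mu_\iota$ be the law of $Q_x(U)-x^\top b$ restricted to the event $x\in B$. Let $\phi_\iota$ be its Fourier transform, so that $|\phi_\iota|\le M$. Tildes refer to $\tilde Q$, and $\circ$ denotes the index $(\X,0)$.

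\paragraph{Step 1: Triple products.}
If $s_1+s_2+s_3=0$ and all $|s_t|\le\Omega$, then
\begin{equation}\label{B1}
\Big|\prod_{t=1}^3\phi_{\iota_t}(s_t)-\prod_{t=1}^3\tilde\phi_{\iota_t}(s_t)\Big|\le\delta_1:=C\Omega^4\delta .
\end{equation}
Indeed, each product is the expectation of $e^{\ii(s_1\Xi_1+s_2\Xi_2)}\prod_t1\{x_t\in B_t\}$, where
\[
\Xi_t=(Y_t-x_t^\top b_t)-(Y_3-x_3^\top b_3)
\]
is linear in $W$. By the moment condition, $\max_t|\Xi_t|>\Omega$ has probability at most $\delta$ under $P_Q$, and hence at most $2\delta$ under $P_{\tilde Q}$. The function $e^{\ii s\Xi}1\{|\Xi|\le\Omega\}$ is a complex mixture of interval indicators with total weight at most $C\Omega^2$. All the resulting sets belong to $\mathcal A$, which proves \eqref{B1}.

Taking $\iota_3=\circ$ and $s_3=0$ gives the same bound for two factors. In particular,
\begin{equation}\label{B2}
\big||\tilde\phi_\iota(s)|^2-|\phi_\iota(s)|^2\big|\le\delta_1,\qquad|s|\le\Omega .
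\end{equation}

\paragraph{Step 2: Location.}
Choose $s_0\in(0,1]$ with $|\phi_\circ|\ge1/2$ on $[0,s_0]$. There, $\chi_\circ=\tilde\phi_\circ/\phi_\circ$ has modulus $1+O(\delta_1)$. Let $\vartheta$ be its continuous argument, with $\vartheta(0)=0$. By \eqref{B1} and continuity,
\[
|\vartheta(s+t)-\vartheta(s)-\vartheta(t)|\le C\delta_1\qquad(s,t\ge0,\ s+t\le s_0).
\]
Adding a constant to $\tilde\beta_0$ changes neither $P_{\tilde Q}$ nor the slopes, so we may assume $\vartheta(s_0)=0$. Let $|\vartheta|$ attain its maximum $m$ at $s$. One of $s$ and $s_0-s$ is at most $s_0/2$, and $|\vartheta|\ge m-C\delta_1$ there. Doubling that point gives $m\ge2m-3C\delta_1$. Hence $|\chi_\circ-1|\le C\delta_1$ on $[0,s_0]$.

\paragraph{Step 3: Low frequencies.}
We show that
\begin{equation}\label{B3}
|\tilde\phi_\iota(s)-\phi_\iota(s)|\lessapprox\delta^{1/2},\qquad|s|\le\Omega .
\end{equation}
By symmetry let $s\ge0$, and put $\epsilon=M(s)$. If $\epsilon\le\delta^{1/2}$, use \eqref{B2}. Otherwise, Assumption \ref{as:short}(iv) with $h=s_0/2$ provides points $0=t_0\le\cdots\le t_n=s$ with
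\[
n\le C\Omega,\qquad t_{j+1}-t_j\le s_0,\qquad M(t_j)\ge c\epsilon^{1+\kappa}.
\]

For $t\le\Omega$, the derivatives of order $k$ of $x\mapsto\phi_x(t)$, in the continuous coordinates, are $O(\Omega^k)$. The Landau--Kolmogorov interpolation inequality with $k\ge1/\kappa$ bounds the gradient by $C\Omega M(t)^{1-\kappa}$. So $\phi_x(t)$ stays within $M(t)/2$ of its value at a maximizer of $|\phi_x(t)|$, on a box of side $cM(t)^\kappa/\Omega$ with the binary coordinates fixed. Integrating over these boxes gives indices $\iota_j$ and a number $a\le\epsilon$ such that
\[
|\phi_{\iota_j}(t_j)|\ge a\quad\text{for all }j,\qquad\epsilon\lessapprox a .
\]

If $a^2\le2\delta_1$, then $\epsilon\lessapprox\delta^{1/2}$ and \eqref{B2} again suffices. Otherwise put $\chi_j=\tilde\phi_{\iota_j}(t_j)/\phi_{\iota_j}(t_j)$. Then $\chi_0=1$, and \eqref{B1} and \eqref{B2} give
\[
\big||\chi_j|^2-1\big|\le\delta_1/a^2,\qquad
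\big|\chi_{j+1}\overline{\chi_j}\,\overline{\chi_\circ(t_{j+1}-t_j)}-1\big|\le2\delta_1/a^2 .
\]
By Step 2, $|\chi_{j+1}-\chi_j|\le C\delta_1/a^2$, and so $|\chi_n-1|\le C\Omega\delta_1/a^2$. For any $\iota$, the two-factor bound gives $|\phi_\iota(s)-\tilde\phi_\iota(s)\overline{\chi_n}|\le\delta_1/a$, while \eqref{B2} gives $|\tilde\phi_\iota(s)|\le2\epsilon$. Therefore
\[
|\tilde\phi_\iota(s)-\phi_\iota(s)|\le C\Omega\delta_1\epsilon/a^2\lessapprox\delta/\epsilon\le\delta^{1/2}.
\]

\paragraph{Step 4: High frequencies.}
Let $\psi\ge0$ be smooth and even, equal to one on $[1,2]$, and supported in $1/2\le|s|\le3$. Denote its Fourier transform by $\hat\psi$. With $b_1=b_3=b$,
\[
\frac1\omega\int\psi(s/\omega)|\tilde\phi_\iota(s)|^2ds=\E_{\tilde Q}\big[1\{x_1,x_3\in B\}\hat\psi(\omega\Xi_1)\big].
\]
The total variation of $\hat\psi(\omega\,\cdot)$ does not depend on $\omega$. So this expectation is within $C\delta$ of the one under $P_Q$. For $\omega\ge\Omega$, the latter is $O(\delta)$ by the decay of $M$. The Cauchy--Schwarz inequality gives
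\begin{equation}\label{B4}
\frac1\omega\int_\omega^{2\omega}|\tilde\phi_\iota(s)-\phi_\iota(s)|\,ds\le C\delta^{1/2},\qquad\omega\ge\Omega .
\end{equation}

\paragraph{Step 5: Quantiles.}
Bound the indicator of an interval in $[-\Omega,\Omega]$ above and below by trapezoids with ramps of width $\delta$, using zero as the lower bound for very short intervals. Their Fourier transforms are at most $C\min\{\Omega,|s|^{-1},\delta^{-1}s^{-2}\}$ in modulus. By \eqref{B3} and a dyadic sum of \eqref{B4}, their integrals against $\tilde\mu_\iota-\mu_\iota$ are $\lessapprox\delta^{1/2}$ in modulus. Since $\mu_\iota$ has a bounded density, the same bound holds for the interval.

Both measures have mass $\nu(B)$, and $\mu_\iota$ has mass at most $\delta$ outside $[-\Omega,\Omega]$. Hence
\begin{equation}\label{B5}
\sup_{\iota,\,y}|(\tilde\mu_\iota-\mu_\iota)(-\infty,y]|\lessapprox\delta^{1/2}.
\end{equation}

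Fix $u\in J$ and write $\tilde Q_x(u)-Q_x(u)=\bar x^\top\Delta$, with $\Delta\ne0$. Near a vertex of $\X$ there is a box $B$ with $\nu(B)\ge c$, on which $\bar x^\top\Delta$ has constant sign and modulus at least $c|\Delta|$. Put $t=\min(c|\Delta|/2,1/L)$. If the sign is positive, then for $x\in B$,
\[
P\{\tilde Q_x(U)\le Q_x(u)+t\}\le u,\qquad P\{Q_x(U)\le Q_x(u)+t\}\ge u+t/L .
\]
Apply \eqref{B5} with $b=\beta(u)$ and $y=\beta_0(u)+t$ to get $t\lessapprox\delta^{1/2}$. If the sign is negative, use $-t$ in the same way. Thus $|\Delta|\lessapprox\delta^{1/2}$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:short}]
Condition on the covariates. The $W_i$ are independent and do not involve the effects. For fixed values of $(U_{i1},U_{i2},U_{i3})$, $W_i$ is an affine function of $X_i$. The event $W_i\in A$ then says that $X_i$ lies in a member of $\mathcal A_0$ that does not depend on $i$. Integrating over these values shows that $\sum_i\pi_iP(W_i\in A\mid X_i)$ differs from $P_Q(A)$ by at most the first term of \eqref{weights}.

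By (T3), the supremum of the centered sum has expectation at most $C\|\pi\|$. By Markov's inequality, the true $Q$ satisfies \eqref{fit} with probability at least $1-\gamma$ when $C_3\ge C/\gamma$. This proves (i).

For (ii), let $\mathcal L_i$ be the law of $X_i$. The weights $N^{-1}(d\nu^3/d\mathcal L_i)(X_i)$ are bounded by $L/N$, and make the sum in \eqref{weights} unbiased for $\nu^3(A)$. By (T3), $\E\hat\delta\le CN^{-1/2}$. By the first part of the proof, the left side of \eqref{fit} at the true $Q$ is also $O_P(N^{-1/2})$. So all $\tilde Q$ that satisfy \eqref{fit} have $\sup_A|P_{\tilde Q}(A)-P_Q(A)|=O_P(N^{-1/2})$, uniformly. Lemma \ref{le:stab} completes the proof.
\end{proof}

\section*{Appendix C - Proof of Proposition \ref{pr:ex}}

\paragraph{Part 1: Regularity on the real line.}
Let $\Phi$ be the standard normal distribution function in the first case, and the standard logistic one in the second. Put $K_x(z)=Q_x(\Phi(z))$. Uniformly in $x$, $K_x'$ is bounded away from zero and each derivative of $K_x$ is bounded. The distribution function of $Q_x(U)$ is $F_x=\Phi\circ K_x^{-1}$. Hence $|f_x^{(j)}/f_x|$ is bounded by a polynomial in $|K_x^{-1}|$. This gives all the stated conditions except Assumption \ref{as:short}(iv).

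\paragraph{Part 2: Complex singularities.}
On any horizontal strip, $K_x$ differs from an increasing affine function by $o(1)$ as $\mathrm{Re}\,z\to\infty$, and likewise as $\mathrm{Re}\,z\to-\infty$. Thus $K_x^{-1}$ and $F_x$ extend holomorphically to the two far ends of any horizontal strip, where $f_x$ decays at least exponentially. These statements are uniform in $x$.

Let $c_x\in(0,\infty]$ be the half-width of the largest strip about $\R$ on which $K_x^{-1}$ (normal case) or $F_x$ (logistic case) is holomorphic. We claim that, unless $F_x$ is exactly normal, $c_x<\infty$ and $F_x$ has a nonempty finite set of singularities on $\mathrm{Im}\,y=c_x$. We also claim that each is algebraic, meaning that it has a Puiseux expansion with finitely many negative powers.

In the logistic case, $F_x$ solves
\[
F'=F(1-F)/k_x(F),\qquad k_x(u)=u(1-u)Q_x'(u),
\]
where $k_x$ is a polynomial that does not vanish at $0$ or $1$. By uniqueness of solutions, $F_x$ omits the values $0$ and $1$. By Picard's theorem it is not entire, so $c_x<\infty$. By Painlev\'e's theorem, a solution of an autonomous first-order rational equation, continued along a segment, has at worst an algebraic singularity at the endpoint (Hille, 1976, Chapter 3).

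In the normal case, $K_x(z)=\sigma_xz+p_x(\Phi(z))$ is entire. Suppose that $p_x$ has degree $n\ge1$. Then $K_x^{-1}$ is not entire, since an injective entire function is affine. A singularity of the inverse of an entire function is algebraic unless the function has a finite limit along some path to infinity. We exclude such a path.

The function $\Phi$ is bounded on $|\mathrm{Im}\,z|\le|\mathrm{Re}\,z|$, and
\[
\Phi(z)=-(2\pi)^{-1/2}z^{-1}e^{-z^2/2}\{1+o(1)\}+O(1)\qquad\text{as }|z|\to\infty.
\]
If $K_x$ were bounded on a path to infinity, then $p_x(\Phi(z))\sim-\sigma_xz$ on it. The path would eventually stay in one sector about the imaginary axis, and $z^{-n-1}e^{-nz^2/2}$ would have a nonzero limit. Its continuous logarithm $-nz^2/2-(n+1)\log z$ would converge, which is impossible. Since $\Phi'$ has no zeros, each branch point of $K_x^{-1}$ is also a singularity of $F_x$.

In both cases, algebraic singularities are isolated and there are none at the far ends of the line. The claim follows.

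\paragraph{Part 3: Decay.}
If every $F_x$ is normal, then $M$ is decreasing on $[0,\infty)$ and condition (iv) is immediate. Otherwise $c_*=\inf_xc_x$ is finite.

Take $c'<c_{x_0}$. On compact parts of the strip $|\mathrm{Im}\,y|\le c'$, the denominators in $F'=F(1-F)/k_{x_0}(F)$ or $z'=1/K_{x_0}'(z)$ do not vanish along the solution. By continuous dependence on parameters and the behavior at the far ends, $f_x$ is holomorphic on that strip for $x$ near $x_0$, with a common integrable bound. Compactness of $\X$ and a shift of contour give $c_*>0$ and
\begin{equation}\label{C1}
M(s)\le C_{c'}e^{-c's}\qquad\text{for every }c'<c_*\text{ and }s\ge0.
\end{equation}

Now fix $x$ with $c_x<\infty$, and let $y_1,\ldots,y_m$ be the singularities on $\mathrm{Im}\,y=c_x$. Move the contour in $\phi_x(s)=\int e^{\ii sy}f_x(y)\,dy$ slightly above this line, with loops around vertical cuts from the $y_j$. By Watson's lemma for loop integrals (Olver, 1974, Chapter 4), the $j$th loop is asymptotic to a nonzero multiple of $s^{-a_j}e^{\ii sy_j}$. Here $a_j$ is the smallest exponent, other than a nonnegative integer, in the expansion of $F_x$ at $y_j$. Consequently, with $a=\min_ja_j$,
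\[
\phi_x(s)=s^{-a}e^{-c_xs}\Big\{\sum_j\lambda_je^{\ii s\,\mathrm{Re}\,y_j}+o(1)\Big\},
\]
where the $\mathrm{Re}\,y_j$ are distinct and not all $\lambda_j$ vanish.

The translates of the trigonometric sum lie in a compact set of nonzero such sums. So its maximum modulus on $[s,s+h]$ is bounded away from zero. Choose $c_x$ and $c'$ so close to $c_*$ that $c_x<(1+\kappa)c'$. With \eqref{C1}, this gives (iv) for large $s$. For bounded $s$, it holds because the real-analytic function $\phi_x$ vanishes on no interval.\ \rule{0.5em}{0.5em}

\section*{Appendix D - Proofs of Theorems \ref{th:low} and \ref{th:main}}

\begin{proof}[Proof of Theorem \ref{th:low}]
Put $K=(NT)^\kappa$ and $\epsilon=\rho_{NT}/K$. Fix an integer $k\ge2/\kappa$. Let $\Psi$ be smooth and supported in $[-1,1]$, and such that $\psi=\Psi^{(k)}$ has $\psi(0)=1$. Let $\omega=K$ if $N\le T$, and $\omega=K\sqrt T$ otherwise. Replace the first slope by
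\begin{equation}\label{D1}
\tilde\beta_1(u)=\beta_1(u)+\epsilon\psi\{\omega(u-\tau)\}.
\end{equation}
In both cases $\omega\to\infty$ and $\epsilon\omega\to0$, so $\tilde Q_x$ is eventually increasing for all $x$. We condition on the covariates; all bounds are uniform in them. We write $\|\cdot\|_2$ for the $L^2(P)$ norm and $x^{(1)}$ for the first coordinate of $x$.

\paragraph{Step 1: One observation.}
Write $F_x(\tilde Q_x(u))=u+e(u)$, where $F_x=Q_x^{-1}$, and define
\[
e_x(u)=\epsilon x^{(1)}\psi\{\omega(u-\tau)\}/Q_x'(u).
\]
Then $|e^{(j)}|\le C\epsilon\omega^j$ for $j\le2$, and $|e'-e_x'|\le C\epsilon^2\omega$. The density of $U+e(U)$ at $u+e(u)$ is $1/\{1+e'(u)\}$. So the likelihood ratio of one error, as a function of its rank under $P$, is $1+h_x$, where
\[
h_x=-e_x'+O(\epsilon^2\omega^2).
\]
Both $h_x$ and $e_x'$ vanish outside $|u-\tau|\le1/\omega$ and integrate to zero. Hence
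\begin{equation}\label{D2}
\|h_x\|_2^2\le C\epsilon^2\omega,\qquad\|h_x+e_x'\|_2^2\le C\epsilon^4\omega^3 .
\end{equation}
If $N\le T$, then $NT\epsilon^2\omega\le4/K\to0$. The chi-square divergence of the sample then tends to zero even if the effects are observed. Assume from now on that $N>T$, so that $\epsilon\le2N^{-1/4}T^{-3/4}/K$.

\paragraph{Step 2: One subject.}
The likelihood ratio of $Y=(Y_1,\ldots,Y_T)$ is $\mathcal R=\E[\prod_t\{1+h_{x_t}(U_t)\}\mid Y]$. Products of the $h_{x_t}(U_t)$ over different sets of periods are orthogonal. By \eqref{D2}, the sum of those with at least two factors has norm at most $CT\epsilon^2\omega$. Conditional expectation is a contraction, so
\begin{equation}\label{D3}
\|\mathcal R-1\|_2\le CT\epsilon^2\omega+C\sqrt T\,\epsilon^2\omega^{3/2}+\sum_t\big\|\E[e_{x_t}'(U_t)\mid Y]\big\|_2 .
\end{equation}
The first two terms are at most $CN^{-1/2}K^{-1/2}$.

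\paragraph{Step 3: The linear term.}
Take $t=1$; the other periods are treated alike. The conditional density of $U_1$ given $Y$ is proportional to $\Theta(Q_{x_1}(u))$, where
\[
\Theta(v)=g(Y_1-v)\prod_{t\ge2}f_{x_t}(Y_t-Y_1+v).
\]
Integration by parts gives
\[
\int e_{x_1}'(u)\,\Theta(Q_{x_1}(u))\,du=-\epsilon x_1^{(1)}\int\psi\{\omega(u-\tau)\}\,\Theta'(Q_{x_1}(u))\,du .
\]
After $k$ further integrations by parts,
\[
\big|\E[e_{x_1}'(U_1)\mid Y]\big|\le C\epsilon\omega^{-k}\sum_{j\le k+1}\E\big[\,|(\Theta^{(j)}/\Theta)(Q_{x_1}(U_1))|\ \big|\ Y\big].
\]
At $v=Q_{x_1}(U_1)$, the factors of $\Theta$ are evaluated at the effect and at the other errors, which are independent. Each ratio $g^{(l)}/g$ or $f_x^{(l)}/f_x$ with $l\ge1$ has mean zero and bounded variance.

Expand $\Theta^{(j)}/\Theta$ by Leibniz's rule, and group the terms by the set of factors that are differentiated. There are $O(T^j)$ groups. They are orthogonal, and each has bounded norm. Thus $\|\Theta^{(j)}/\Theta\|_2\le CT^{j/2}$. The last term of \eqref{D3} is therefore at most $C\epsilon T^{3/2}K^{-k}=o(N^{-1/2})$.

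The chi-square divergence for one subject is $o(1/N)$, so that of the sample tends to zero. An honest set contains $\tilde\beta(\tau)$ with $\tilde P_N$-probability at least $1-\gamma$, and hence with $P$-probability at least $1-\gamma-o(1)$. This proves (i).

\paragraph{Step 4: The individual effects.}
Let $a_0$ be the $\tau$-quantile of $g$, let $\omega=K\sqrt T$, and put
\[
\tilde g(a)=g(a)+c\psi'\{\omega(a-a_0)\}.
\]
For small $c$ this is a density, bounded uniformly in $\omega$. The distribution function at $a_0$ changes by $c/\omega$, so the quantile changes by at least a multiple of $1/\omega$. Integrate $\int(\tilde g-g)(a)\prod_tf_{x_t}(Y_t-a)\,da$ by parts $k+1$ times. Since $g$ is bounded below near $a_0$, the bound of Step 3 gives $\|\mathcal R-1\|_2\le C(\sqrt T/\omega)^{k+1}=o(N^{-1/2})$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $T\le N^{\kappa/2}$, use $\CC_*$. By Theorem \ref{th:short}, its radius is $O_P(N^{-1/4+\kappa/2})$, which is $o_P\{\rho_{NT}(NT)^\kappa\}$.

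If $T>N^{\kappa/2}$, use $\CC_r$ with $r\ge2+2/\kappa$. Then $\ell^6=o(T)$ and $T^{-r/2}\le\rho_{NT}$. Given the effects, Assumption \ref{as:long} holds with a constant that does not depend on them. Indeed, Assumption \ref{as:short}(i) gives the rank condition, the decay of $M$ bounds all derivatives of $f_x$, and Assumption \ref{as:short}(iii) gives positivity. By Theorem \ref{th:long}, the radius is $O_P(\ell^C\rho_{NT})$.

This proves the positive statement in (i). The test described before the theorem then gives the positive statement in (ii). The negative statement in (i) follows from Theorem \ref{th:low} with $\kappa/2$ in place of $\kappa$.

For the negative statement in (ii), use the same alternatives \eqref{D1}, with $\tau$ in the interior of $J$ and $\epsilon=\rho_{NT}(NT)^{-\kappa/2}$. Their distance from the parametric model is eventually at least $\epsilon/3$. Otherwise, along a subsequence, some function in the span of $\mathbf b$ would be within $1/3$ of $\psi\{\omega(\cdot-\tau)\}$ on $J$. It would be at least $2/3$ at $\tau$ and at most $1/3$ at $\tau+1/\omega$. This is impossible as $\omega\to\infty$, because a bounded subset of a finite-dimensional space of continuous functions is equicontinuous.

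Since $\epsilon/3$ eventually exceeds the tolerance, a validation test passes the model with $\tilde P_N$-probability at most $\gamma$. It therefore passes it with $P$-probability at most $\gamma+o(1)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Al-Ghattas, O., Little, A., Sanz-Alonso, D., and Sweeney, M. (2025). Functional multi-reference alignment via deconvolution. arXiv:2506.12201.
\item Arellano, M., Higgins, A., and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Armstrong, T. B., and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \textit{Econometrica}, 86.
\item Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \textit{Mathematical Statistics and Learning}, 2.
\item Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
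\item Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \textit{ESAIM: Probability and Statistics}, 9.
\item Canay, I. A. (2011). A simple approach to quantile regression for panel data. \textit{Econometrics Journal}, 14.
\item Chernozhukov, V., Hansen, C., and Jansson, M. (2009). Finite sample inference for quantile regression models. \textit{Journal of Econometrics}, 152.
\item Chiang, H. D., and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item Comte, F., and Kappus, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. \textit{Journal of Multivariate Analysis}, 140.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \textit{Annals of Statistics}, 19.
\item Frumento, P., Bottai, M., and Fern\'andez-Val, I. (2020). Parametric modeling of quantile regression coefficient functions with longitudinal data. arXiv:2006.00160.
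\item Galvao, A. F., Gu, J., and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \textit{Journal of Econometrics}, 218.
\item Galvao, A. F., and Kato, K. (2016). Smoothed quantile regression for panel data. \textit{Journal of Econometrics}, 193.
\item Halmos, P. R. (1946). The theory of unbiased estimation. \textit{Annals of Mathematical Statistics}, 17.
\item Hille, E. (1976). \textit{Ordinary Differential Equations in the Complex Domain}. Wiley.
\item Kato, K., Galvao, A. F., and Montes-Rojas, G. V. (2012). Asymptotics for panel quantile regression models with individual effects. \textit{Journal of Econometrics}, 170.
\item Kato, K., Sasaki, Y., and Ura, T. (2021). Robust inference in deconvolution. \textit{Quantitative Economics}, 12.
\item Koenker, R. (2004). Quantile regression for longitudinal data. \textit{Journal of Multivariate Analysis}, 91.
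\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \textit{Pacific Journal of Mathematics}, 20.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \textit{Annals of Statistics}, 17.
\item Li, T., and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. \textit{Journal of Multivariate Analysis}, 65.
\item Liu, L., Mukherjee, R., and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \textit{Statistical Science}, 35.
\item Lohmann, A. W., Weigelt, G., and Wirnitzer, B. (1983). Speckle masking in astronomy: triple correlation theory and applications. \textit{Applied Optics}, 22.
\item Low, M. G. (1997). On nonparametric confidence intervals. \textit{Annals of Statistics}, 25.
\item Olver, F. W. J. (1974). \textit{Asymptotics and Special Functions}. Academic Press.
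\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \textit{Annals of Probability}, 22.
\item Robins, J., and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \textit{Annals of Statistics}, 34.
\item van der Vaart, A. W., and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\end{document}
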